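# Strong Structural Controllability with Sign Information: An Exact Finite Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong structural controllability of linear systems in which each entry of the system matrices is independently restricted to a prescribed set of signs. This class contains the zero/nonzero/arbitrary patterns of Jia, van Waarde, Trentelman and Camlibel, as well as the classical sign patterns. For $n\ge2$ states, we prove that it suffices to apply the Hautus test at zero and at about $6n^2/\pi^2$ explicit roots of unity, and that no shorter list serves all patterns. Each test is equivalent to a graph coloring problem with at most $4n^2$ colors. This gives a necessary and sufficient graph theoretic condition with no assumption on the spectrum. For a fixed number of inputs, the condition can be decided in polynomial time if every link between states is present in both directions. For each set of pattern symbols containing zero, we also determine whether the general problem is polynomial or coNP-complete.

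**Index Terms:** Strong structural controllability, sign controllability, pattern matrices, Farey fractions.

## I. Introduction

The Hautus test [2] decides whether the system
$$\dot x=Ax+Bu \tag{1}$$
is controllable, provided that $A$ and $B$ are known. Strong structural controllability, which goes back to Mayeda and Yamada [3], asks for a guarantee when only qualitative information is available. Jia, van Waarde, Trentelman and Camlibel [1] settled the case in which each entry is known to be zero, nonzero or arbitrary. They showed that two rank tests suffice, and that a color change rule decides each of them.

Physical models usually also specify signs, and discarding these can destroy the guarantee.

**Example 1.** Consider a loop formed by a capacitor $C$, an inductor $L$ and a voltage source $u$, with a current source $Gu$ across the capacitor. It is described by
$$A=\begin{bmatrix}0&1/C\\-1/L&0\end{bmatrix},\qquad B=\begin{bmatrix}G/C\\1/L\end{bmatrix},\qquad C,L,G>0.$$
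Since $\det[B\ \ AB]<0$, the circuit is always controllable. Its zero/nonzero pattern fails the test of [1], because setting all nonzero entries to $1$ gives an uncontrollable pair.

For the patterns of [1], only real eigenvalues need to be examined. With signs, this is no longer true.

**Example 2.** Four agents form a ring with one inhibiting link:
$$\dot x_1=-a_4x_4+b_1u,\quad \dot x_2=a_1x_1+b_2u,\quad \dot x_3=a_2x_2+b_3u,\quad \dot x_4=a_3x_3 .$$
All parameters are positive, so $A$ has no real eigenvalue. However, take $a_k=1$, $(b_1,b_2,b_3)=(1,\sqrt2,1)$ and $\lambda=e^{3\pi\mathrm i/4}$. Then $(1,\lambda,\lambda^2,\lambda^3)$ annihilates $[A-\lambda I\ \ B]$.

Controllability of sign patterns was introduced by Johnson, Mehrmann and Olesky [4]. Exact criteria are known for special classes [4], [5], and for patterns that admit only real eigenvalues [6]; see [7], [8] for overviews. To our knowledge, no exact combinatorial criterion has been given for arbitrary sign patterns. Our contributions are as follows.

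1. For all patterns of sign constraints, we reduce controllability to finitely many explicit rank tests. We show that their number is optimal.
2. We translate these tests into a necessary and sufficient coloring condition. It contains the main theorem of [1] as a special case.
3. We decide this condition in polynomial time for graphs of bounded treewidth, and for all bidirectional networks with a fixed number of inputs.
4. We give an exact color change rule for patterns without weak sign constraints whose diagonal entries admit a common nonzero sign. For $m$ inputs it runs in time $6^m\operatorname{poly}(n,m)$.
5. We classify the complexity of the problem for every set of symbols containing zero.

We do not treat dependencies among entries, such as equal weights [9] or diffusive coupling [10]. The eigenvalue arguments attainable by a patterned matrix alone are studied in [11].

Sections II and III fix the notation and the problem. Section IV states the results, and Section V compares them with earlier work. The proofs are collected in Section VI, and Section VII concludes.

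## II. Preliminaries

A *symbol* is one of the seven sets
$$0=\{0\},\quad +=(0,\infty),\quad -=(-\infty,0),\quad \oplus=[0,\infty),\quad \ominus=(-\infty,0],\quad *=\mathbb R\setminus\{0\},\quad ?=\mathbb R .$$
These are all the nonempty subsets of $\mathbb R$ that are invariant under positive scaling. A *pattern matrix* $\mathcal M$ is a matrix of symbols, and $\mathcal P(\mathcal M)$ consists of the real matrices $M$ with $M_{ij}\in\mathcal M_{ij}$ for all $i,j$. We say that $\mathcal M$ has *full row rank* if all these matrices do. The submatrix with rows $S$ and columns $T$ is written $\mathcal M[S,T]$, and $e_i$ is the $i$th unit vector.

Put $\omega(t)=e^{\mathrm i\pi t}$. Let $\mathcal F_n$ be the set of *Farey fractions* of order $n$, that is, the fractions in $[0,1]$ with denominator at most $n$. For $t,t'\in[0,1]$, write $t\sim t'$ if $t=t'$ or if both lie strictly between the same two consecutive elements of $\mathcal F_n$. Equivalently,
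$$\operatorname{sign}(at+b)=\operatorname{sign}(at'+b)\quad\text{for all }a,b\in\mathbb Z\text{ with }|a|\le n. \tag{2}$$
The cones
$$K_n(t)=\{r\,\omega(\pm t') : r>0,\ t'\sim t\}$$
partition $\mathbb C\setminus\{0\}$.

## III. Problem formulation

Let $\mathcal A$ and $\mathcal B$ be pattern matrices of sizes $n\times n$ and $n\times m$, and put $\mathcal M=[\mathcal A\ \ \mathcal B]$. The *structured system* $(\mathcal A,\mathcal B)$ is the family of systems (1) with $[A\ \ B]\in\mathcal P(\mathcal M)$.

**Definition 3.** The structured system is *strongly structurally controllable*, or briefly *controllable*, if each of its members is controllable. It is *stabilizable* if each of its members is stabilizable.

A nonzero $z\in\mathbb C^n$ is a *witness* for $\lambda\in\mathbb C$ if $z^T[A-\lambda I\ \ B]=0$ for some member $(A,B)$. Let $\Lambda=\Lambda(\mathcal A,\mathcal B)$ be the set of all $\lambda$ that have a witness. This set is invariant under conjugation and positive scaling. By the Hautus test, controllability means $\Lambda=\emptyset$, and stabilizability means that $\Lambda$ avoids the closed right half-plane.

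**Problem 4.** Find a finite combinatorial condition on arbitrary pattern matrices $\mathcal A$ and $\mathcal B$ that is equivalent to controllability.

## IV. Main results

We first reduce the problem to finitely many rank tests. We then express each test in terms of a graph, and finally turn to algorithms.

Let $\Theta_n$ consist of $\mathcal F_n$ together with the numbers $\frac{p+p'}{q+q'}$, where $\frac pq<\frac{p'}{q'}$ are consecutive reduced fractions in $\mathcal F_n\cap(0,1)$. For instance,
$$\Theta_3=\{0,\tfrac13,\tfrac25,\tfrac12,\tfrac35,\tfrac23,1\}.$$

**Theorem 5.** The set $\Lambda\setminus\{0\}$ is a union of cones $K_n(t)$. Moreover, $(\mathcal A,\mathcal B)$ is controllable if and only if

1. $[\mathcal A\ \ \mathcal B]$ has full row rank, and
2. $[A-\omega(t)I\ \ B]$ has full row rank for every $t\in\Theta_n$ and every member $(A,B)$.

For $n\ge2$ these are $2|\mathcal F_n|-2$ tests, which is asymptotically $6n^2/\pi^2$. Each of them is needed.

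**Theorem 6.** Let $n\ge2$, and let $K$ be $\{0\}$ or $K_n(t)$ with $t\in\Theta_n$. Some structured system with $n$ states, fewer than $n$ inputs and entries in $\{0,+,-\}$ has $\Lambda=K$. Hence any set of points at which the Hautus test decides controllability of all structured systems with $n$ states has at least $2|\mathcal F_n|-2$ elements.

As in [1], the graph $G(\mathcal M)$ has *state nodes* $1,\dots,n$ and *input nodes* $n+1,\dots,n+m$. It has an edge $(j,i)$ with label $\mathcal M_{ij}$ whenever this symbol is not $0$.

Our colors are the residues modulo $2N$, arranged on a circle. A set of colors is *balanced* if it is empty, or is an antipodal pair $\{c,c+N\}$, or is contained in no half-circle $\{c,c+1,\dots,c+N\}$. For integers $N\ge1$ and $d$, a *balanced $(N,d)$-coloring* is obtained as follows.

1. Each node $i$ in a nonempty set of state nodes receives a color $c_i\in\mathbb Z_{2N}$. All other nodes are black.
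2. Each edge $(j,i)$ into a colored node *shows* one of the following: $c_i$ (allowed if $1\in\mathcal M_{ij}$), $c_i+N$ (allowed if $-1\in\mathcal M_{ij}$), or nothing (allowed if $0\in\mathcal M_{ij}$). Edges into black nodes show nothing.
3. Each node $j$ *sees* the colors shown by its outgoing edges. If $j$ is colored, it also sees the *extra color* $c_j+d+N$. Every node must see a balanced set.

A *balanced static coloring* is defined in the same way, with $N=1$ and without extra colors.

**Example 7.** In Example 2, take $(N,d)=(4,3)$ and $(c_1,c_2,c_3,c_4)=(0,3,6,1)$. The state nodes see $\{3,7\}$, $\{6,2\}$, $\{1,5\}$ and $\{4,0\}$. The input node sees $\{0,3,6\}$. All five sets are balanced in $\mathbb Z_8$.

**Theorem 8.** We have $0\in\Lambda$ if and only if $G(\mathcal M)$ has a balanced static coloring. For integers $0\le p\le q$ with $q\ge1$, we have $\omega(p/q)\in\Lambda$ if and only if $G(\mathcal M)$ has a balanced $(nq,np)$-coloring.

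Together, Theorems 5 and 8 solve Problem 4.

**Theorem 9.** Let $\mathcal A$ and $\mathcal B$ be arbitrary pattern matrices. Then $(\mathcal A,\mathcal B)$ is controllable if and only if $G([\mathcal A\ \ \mathcal B])$ has no balanced static coloring and no balanced $(nq,np)$-coloring for any reduced fraction $p/q\in\Theta_n$. These colorings have at most $4n^2$ available colors.

We next consider the cost of this test. Treewidth and minors refer to the graph with directions and loops ignored. Call $\mathcal A$ *bidirectional* if $\mathcal A_{ij}$ is the symbol $0$ exactly when $\mathcal A_{ji}$ is. The two directions of a link carry independent weights and may have different symbols. The diagonal of $\mathcal A$ and the pattern $\mathcal B$ are unrestricted.

**Theorem 10.**

1. For fixed $w$, controllability is decidable in polynomial time when $G(\mathcal M)$ has treewidth at most $w$.
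2. If $\mathcal A$ is bidirectional and $1\notin\Lambda$, then the graph on the state nodes has no $(6m+6)\times(6m+6)$ grid minor.
3. For fixed $m$, controllability is decidable in polynomial time when $\mathcal A$ is bidirectional.

The degrees of these polynomials depend on $w$ and $m$. A much faster test is available if, for example, every state is damped. Color the input nodes black and the state nodes white, and apply the following *color change rule* for as long as possible, in any order.

> Let $T$ be a set of black nodes, and let $S$ be the set of all their white out-neighbors. If $S\neq\emptyset$ and $\mathcal M[S,T]$ has full row rank, color $S$ black.

**Theorem 11.** Suppose that all entries lie in $\{0,+,-,*,?\}$, and that the diagonal entries of $\mathcal A$ all lie in $\{-,*,?\}$ or all lie in $\{+,*,?\}$. Then $(\mathcal A,\mathcal B)$ is controllable if and only if the rule colors every node black. This can be checked in time $6^m\operatorname{poly}(n,m)$.

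When neither the graph nor $m$ is restricted, the complexity depends on the symbols in use.

**Theorem 12.** Let $\Sigma$ be a set of symbols containing $0$. Controllability of systems with entries in $\Sigma$ is decidable in polynomial time if $\Sigma$ is contained in one of
$$\{0,*,?,\oplus\},\qquad\{0,*,?,\ominus\},\qquad\{0,?,\oplus,\ominus\}.$$
For every other such $\Sigma$, the problem is coNP-complete.

Finally, stabilizability and controllability coincide for the patterns of [1], but not in our setting. Example 2 is stabilizable: for an eigenvalue with argument $\pm\pi/4$, the first three entries of a left eigenvector lie in one quadrant, so $z^TB\ne0$.

**Corollary 13.** A structured system is stabilizable if and only if its graph has no balanced static coloring and no balanced $(nq,np)$-coloring with $p/q\in\Theta_n\cap[0,\frac12]$.

## V. Discussion of existing results

### A. Graph theoretic conditions

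We begin with the theorem that we extend. For a pattern over $\{0,*,?\}$, form $\bar{\mathcal A}$ by changing each diagonal $0$ of $\mathcal A$ to $*$ and each other diagonal entry to $?$. Say that a node *pins* a set $F$ if it has exactly one edge into $F$ and this edge has label $*$. The rule of [1] starts with all nodes white. Any node that pins the white set then turns its white out-neighbor black.

**Theorem 14** ([1]). A structured system over $\{0,*,?\}$ is controllable if and only if this rule blackens all state nodes in both $G([\mathcal A\ \ \mathcal B])$ and $G([\bar{\mathcal A}\ \ \mathcal B])$.

For these patterns, our colorings need only one color besides black. This gives the following lemma.

**Lemma 15.** A structured system over $\{0,*,?,\oplus\}$ fails to be controllable if and only if some nonempty set $F$ of state nodes satisfies one of the following:

- (i) no node pins $F$;
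- (ii) no node outside $F$ pins $F$, and each node of $F$ has an edge into $F$.

The rule of [1] leaves a state node white exactly when some nonempty set of state nodes is pinned by no node. Indeed, the state nodes that stay white form such a set, and no member of such a set can be the first to turn black. In $G([\mathcal A\ \ \mathcal B])$ this is condition (i), and in $G([\bar{\mathcal A}\ \ \mathcal B])$ it is condition (ii). We thus recover Theorem 14.

For signed networks, Mousavi, Haeri and Mesbahi [7] adapt the signed zero forcing of Goldberg and Berman [13]. Their controllability condition is sufficient and assumes a real spectrum. Theorems 9 and 11 are exact and make no spectral assumption. Theorem 11 also extends the zero forcing criterion of [12]. The idea of blackening several nodes at once through a nonsingular block appears in [9], for networks with equal weights.

### B. Algebraic conditions

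The paper [4] treats a nonnegative state matrix with a positive input vector. Tsatsomeros [5] gives sufficient conditions that are also necessary for a particular class, together with a reformulation of the Kalman condition. The closest work is that of Hartung, Reissig and Svaricek [6], who characterize controllability of the real eigenvalues of a sign pattern. In our terms, this covers the three test points $0$, $1$ and $-1$. Theorems 5 and 6 identify all the further tests that are required.

For sign patterns, static colorings express the classical criterion for L-matrices. Klee, Ladner and Manber [14] proved that deciding full row rank of a pattern over $\{0,+,-\}$ is coNP-complete. The corresponding complexity statement for sign controllability appears in [5], [6], and we do not claim that case of Theorem 12 as new.

Several ideas in the proofs come from elsewhere. Balancing complex numbers column by column is familiar from ray patterns [15]. Rounding points on a circle by means of cycle inequalities is used for circular colorings [16] and unit circular-arc graphs [17]. Farey fractions also govern the eigenvalues of stochastic matrices [18], and the angle $\pi/n$ occurs in Kellogg's theorem [19]. The parity argument in Section VI-E is an instance of the theory of even digraphs [20].

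## VI. Proofs

Throughout, we put $z_j=0$ for every input node $j$.

### A. Proof of Theorem 5

A finite family of nonzero complex numbers is *positively dependent* if some combination of all its members, with strictly positive coefficients, vanishes. The empty family counts as positively dependent. All half-planes below have $0$ on their boundary.

**Lemma 16.**

1. A nonempty family $(w_a)$ is positively dependent if and only if it lies in no closed half-plane, or lies on a line through $0$ and meets both rays of that line.
2. Positive dependence is determined by knowing, for all $a,b$, whether $w_b/w_a$ is positive, negative, above the real axis or below it.
3. A nonzero $z$ is a witness for $\lambda$ if and only if, for each node $j$, there are $\sigma_{ij}\in\mathcal M_{ij}\cap\{-1,0,1\}$ such that the nonzero members of
$$\sigma_{1j}z_1,\ \dots,\ \sigma_{nj}z_n,\ -\lambda z_j \tag{3}$$
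are positively dependent.

*Proof.* If the family lies in a closed half-plane, positive dependence forces it onto the boundary line. On a line, it is positively dependent exactly when it meets both rays. If it lies in no closed half-plane, the convex cone it generates is $\mathbb C$. This cone contains $-\sum_a w_a$, which yields a positive dependence. This proves 1.

A nonempty family lies in a closed half-plane exactly when some $a$ satisfies $\operatorname{Im}(w_b/w_a)\ge0$ for all $b$. Hence 1 implies 2.

For 3, note that the columns of $M\in\mathcal P(\mathcal M)$ can be chosen independently, and that column $j$ must satisfy $\sum_iM_{ij}z_i-\lambda z_j=0$. This equation is a positive dependence for $\sigma_{ij}=\operatorname{sign}M_{ij}$. Conversely, take a positive dependence, and scale it so that $-\lambda z_j$, if nonzero, has coefficient $1$. Let $M_{ij}$ be $\sigma_{ij}$ times the coefficient of $\sigma_{ij}z_i$ when that term is nonzero, and let $M_{ij}=\sigma_{ij}$ otherwise. ∎

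**Lemma 17.** If $\omega(t)\in\Lambda$ and $t'\sim t$, then $\omega(t')\in\Lambda$. If $t'=p/q$, the witness can be chosen with all nonzero entries of the form $\omega(c/(nq))$, $c\in\mathbb Z$.

*Proof.* Let $z$ be a witness for $\omega(t)$ with support $F$, and write $z_i=|z_i|\omega(\varphi_i)$ for $i\in F$. Choose a lower bound $\delta>0$ for the positive numbers of the form $at'+b$ with $a,b\in\mathbb Z$ and $|a|\le n$. If $t'=p/q$, take $\delta=1/q$.

We build a weighted directed multigraph on $F$. For $i,j\in F$ and $\epsilon\in\{-1,0,1\}$, let $k$ be the least integer with
$$\varphi_i-\varphi_j\le\epsilon t+k. \tag{4}$$
Add an arc from $j$ to $i$. Its length is $\epsilon t'+k$ if (4) is an equality, and $\epsilon t'+k-\delta/n$ otherwise.

Consider a simple cycle, possibly a loop. It has at most $n$ arcs. Summing (4) along it gives $0\le at+b$ with $|a|\le n$. If all its inequalities are equalities, its length is $at'+b=0$ by (2). Otherwise $at+b>0$, so $at'+b\ge\delta$ by (2), and its length is again nonnegative.

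We may therefore define $\varphi_i'$ as the least length of a walk ending at $i$, the empty walk included. For each arc from $j$ to $i$, the difference $\varphi_i'-\varphi_j'$ is at most the length of that arc. Thus every valid inequality of the form (4), with any integer $k$, remains valid for $(\varphi',t')$, and strict inequalities remain strict. Applying this also to $(j,i,-\epsilon,-k)$ gives
$$\operatorname{sign}(\varphi'_i-\varphi'_j-\epsilon t'-k)=\operatorname{sign}(\varphi_i-\varphi_j-\epsilon t-k) \tag{5}$$
for all $i,j\in F$, $\epsilon\in\{-1,0,1\}$ and $k\in\mathbb Z$.

Put $z_i'=\omega(\varphi_i')$ on $F$ and $z_i'=0$ elsewhere, and keep the signs $\sigma_{ij}$. Each ratio of two nonzero members of (3) has argument $\pi(\varphi_h-\varphi_l-\epsilon t+k)$ for some $h,l\in F$, $\epsilon\in\{-1,0,1\}$ and $k\in\mathbb Z$. By (5), its type in Lemma 16.2 is unchanged when $(z,t)$ is replaced by $(z',t')$. Hence $z'$ is a witness for $\omega(t')$. If $t'=p/q$, all arc lengths are multiples of $1/(nq)$, and so are the $\varphi'_i$. ∎

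*Proof of Theorem 5.* The first assertion follows from Lemma 17. The two conditions are clearly necessary. For sufficiency, condition 1 excludes $0$ from $\Lambda$. Every $t\in\{0,1\}\cup[1/n,1-1/n]$ is equivalent to an element of $\Theta_n$, so condition 2 excludes $K_n(t)$ for these $t$.

Now suppose that $0<t<1/n$ and that $z$ is a witness for $\lambda=\omega(t)$, with corresponding member $(A,B)$. Define $F$ and $\varphi_i$ as above. The intervals $[\varphi_i,\varphi_i+t]$, $i\in F$, have total length less than $1$, so they do not cover $\mathbb R/\mathbb Z$. After multiplying $z$ by a unimodular constant, we may assume that none of them contains an integer.

Then $x=\operatorname{Im}z$ and $y=\operatorname{Im}(\lambda z)$ both have support $F$, and $x_jy_j>0$ on $F$. Moreover, $x^TA=y^T$ and $x^TB=0$. Multiplying column $j$ of $A$ by $x_j/y_j$ for each $j\in F$ shows that $1\in\Lambda$, contrary to condition 2. If $1-1/n<t<1$, the same argument for $(-\mathcal A,\mathcal B)$ gives $-1\in\Lambda$, again a contradiction. ∎

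### B. Proof of Theorem 6

Suppose first that $K$ is $\{0\}$, $K_n(0)$ or $K_n(1)$. Let $\mathcal A_{11}$ be $0$, $+$ or $-$, respectively, and let all other entries of $\mathcal A$ be $0$. Give each of the states $2,\dots,n$ its own input, with label $+$. The witnesses are the nonzero multiples of $e_1$, so $\Lambda=K$.

Now let $t\in[1/n,1-1/n]$ and $s_k=\operatorname{sign}\sin(k\pi t)$. We identify $1,-1,0$ with the symbols $+,-,0$. Put
$$\mathcal A_{j+1,j}=+\quad(j<n),\qquad \mathcal A_{1n}=-s_{n-1},\qquad\mathcal A_{2n}=s_n .$$
For $k=2,\dots,n-1$, let $\mathcal B$ have a column with entries $s_{k-1}$, $-s_k$ and $+$ in rows $1$, $2$ and $k+1$. All other entries are $0$. If $n=2$, let $\mathcal B$ be one zero column.

The first $n-1$ columns force $z_j$ to be a positive multiple of $\lambda^{j-1}z_1$. Therefore $\lambda\in\Lambda$ if and only if there are $\alpha_k,\beta_k>0$ with
$$\lambda^k=s_k\alpha_k\lambda-s_{k-1}\beta_k,\qquad k=2,\dots,n. \tag{6}$$

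No real $\lambda$ satisfies (6). For $\lambda=0$, the equation with $k=2$ fails. For $\lambda>0$, take $k=\lceil1/t\rceil\in\{2,\dots,n\}$. Then $s_{k-1}=1$ and $s_k\le0$, so the right-hand side is negative. Substituting $-\lambda$ for $\lambda$ turns (6) into the system belonging to $1-t$, which excludes $\lambda<0$.

For $\lambda=\omega(t')$ with $0<t'<1$, the numbers $1$ and $\lambda$ are independent over $\mathbb R$, and
$$\sin(\pi t')\,\lambda^k=\sin(k\pi t')\,\lambda-\sin((k-1)\pi t').$$
So (6) is solvable exactly when $\operatorname{sign}\sin(k\pi t')=s_k$ for all $k\le n$. This holds if $t'\sim t$.

If $t'\not\sim t$, choose a fraction with least denominator $k$ in the closed interval between $t$ and $t'$. Then $k\le n$. The interval contains only one multiple of $1/k$, because $\frac ak<\frac a{k-1}<\frac{a+1}k$ for $0<a<k-1$. Hence $\operatorname{sign}\sin(k\pi t')\ne s_k$. We conclude that $\Lambda=K_n(t)$.

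The sets $K$ in the theorem are pairwise disjoint, and a valid set of test points must meet each of them. ∎

### C. Proof of Theorem 8

Identify the color $c$ with $\omega(c/N)$ and black with $0$. A coloring then becomes a nonzero vector $z$. For $\lambda=\omega(d/N)$, the colors seen by node $j$ are the nonzero members of (3). By Lemma 16, the edges can be made to show colors that balance every node exactly when $z$ is a witness for $\lambda$. Thus any balanced $(N,d)$-coloring gives $\omega(d/N)\in\Lambda$. The converse for $(N,d)=(nq,np)$ is Lemma 17 with $t=t'=p/q$.

In the same way, balanced static colorings correspond to witnesses for $0$ with entries in $\{-1,0,1\}$. If $0$ has a witness, then its real or imaginary part is a real witness. By Lemma 16, the sign vector of that real witness is also a witness. ∎

### D. Proofs of Theorem 9 and Corollary 13

Theorem 9 follows from Theorems 5 and 8. The bound on the number of colors holds because the denominators in $\Theta_n$ are at most $2n$.

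For the corollary, suppose that $\omega(t)\in\Lambda$ with $0\le t\le\frac12$. If $t<1/n$, then $1\in\Lambda$, as in the proof of Theorem 5. Otherwise $\frac12\in\mathcal F_n$, so $t$ is equivalent to an element of $\Theta_n\cap[0,\frac12]$. Hence $\Lambda$ meets the closed right half-plane exactly when it contains $0$ or some $\omega(t)$ with $t\in\Theta_n\cap[0,\frac12]$. Now apply Theorem 8. ∎

### E. Proof of Theorem 10

We use three published results.

- For each $g$ there is $w(g)$ such that every graph of treewidth greater than $w(g)$ has a $g\times g$ grid minor [21].
- For fixed $w$, one can decide in linear time whether a graph has treewidth at most $w$, and find a corresponding tree decomposition if it does [22].
- Constraint problems with explicitly listed domains and with unary and binary constraints are solvable in polynomial time when the constraint graph has bounded treewidth [23].

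*Part 1.* A nonempty set of colors lies in no half-circle exactly when all gaps between cyclically consecutive elements are less than $N$. In a minimal such set, any two consecutive gaps have sum at least $N$. If there are $s$ gaps, summing these inequalities gives $4N\ge sN$. So a minimal such set has at most four elements.

Fix one of the $O(n^2)$ coloring problems in Theorem 9, and a state node that is required to be colored. A *record* for node $j$ lists:

- its color, or black;
- a balanced set $D_j$ of at most four colors;
- distinct sources for these colors, each source being an outgoing edge or the extra color of $j$, if it has one.

We require that each source can supply its color. If $D_j$ is empty or an antipodal pair, we also require that every other outgoing edge can show nothing or a color of $D_j$, and that the extra color, if present, lies in $D_j$.

By the bound above, a balanced coloring exists exactly when records meeting these requirements exist. Each node has polynomially many records, and each requirement involves one node or two adjacent nodes. We apply [22] and [23] for each coloring problem and each choice of the required node.

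*Part 2.* Replace every nonzero symbol by a symbol $+$ or $-$ contained in it. This preserves the graph and the assumption $1\notin\Lambda$. Call a directed cycle *positive* if the product of its labels is positive.

Put $\ell=2m+2$ and $R=\{1,\dots,\ell\}^2$, and suppose that a $3\ell\times3\ell$ grid minor exists. Grouping it into $3\times3$ blocks gives disjoint connected sets $\Gamma_r$ of state nodes, $r\in R$. Each has a $K_4$ minor and therefore contains a subdivision of $K_4$. If $r$ and $s$ are adjacent in the grid $R$, then a link joins $\Gamma_r$ and $\Gamma_s$.

*Step 1: each $\Gamma_r$ contains a positive directed cycle.* Suppose not. Then all cycles of length two in $\Gamma_r$ are negative, so reversing a path or cycle of length $L$ multiplies its sign by $(-1)^L$. An odd cycle would be positive in one direction, so the subdivision of $K_4$ is bipartite. Two of its four branch nodes lie on the same side. They are joined by three internally disjoint paths of even length, and two of these paths have the same sign. Following one and returning along the other gives a positive cycle, a contradiction.

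Choose such a cycle $C_r\subseteq\Gamma_r$ and a node $v_r\in C_r$. Write $v^+$ for the successor of a node $v$ on its cycle. By changing the signs of some state variables, we may assume that all edges $(v,v^+)$ have label $+$. Let $U$ be the set of state nodes on none of these cycles.

Fix $B\in\mathcal P(\mathcal B)$, and choose $E\in\mathcal P(\mathcal A)$ whose nonzero entries are algebraically independent over $\mathbb Q$. Then $I-E[U,U]$ is nonsingular. So for $\xi\in\mathbb R^R$ there is a unique vector $x=x(\xi)$ that equals $\xi_r$ on each $C_r$ and satisfies $x^TEe_v=x_v$ for $v\in U$. Define $H\in\mathbb R^{R\times R}$ by
$$(\xi^TH)_r=\sum_{v\in C_r}x(\xi)^TEe_v .$$

*Step 2: if $J\subset R$ and $|J|=\ell^2/2$, then $\operatorname{rank}H[R\setminus J,J]\ge m+1$.* We first find $m+1=\ell/2$ disjoint grid edges $r_as_a$ with $r_a\in J$ and $s_a\notin J$. If at least $\ell/2$ rows of the grid meet both $J$ and its complement, take one edge from each of $\ell/2$ such rows. Otherwise, by counting, one row lies in $J$ and another lies in its complement. Then every column supplies an edge.

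Inside $\Gamma_{r_a}\cup\Gamma_{s_a}$, take a shortest directed path from $C_{r_a}$ to $C_{s_a}$. These paths exist by bidirectionality. They are disjoint, and their inner nodes lie in $U$.

The minor of $H$ with rows $s_a$ and columns $r_a$ is a rational function of the entries of $E$, with rational coefficients. Set the entries on the paths to $1$ and all others to $0$. Then $\det(I-E[U,U])=1$ and $(\xi^TH)_{r_a}=\xi_{s_a}$, so the minor equals $\pm1$. It is therefore a nonzero rational function, and it does not vanish at our algebraically independent choice of $E$.

*Step 3: passing to a limit.* For $\varepsilon>0$, define $A_\varepsilon\in\mathcal P(\mathcal A)$ by
$$A_\varepsilon e_v=Ee_v\quad(v\in U),\qquad A_\varepsilon e_v=e_{v^+}+\varepsilon Ee_v\quad(v\notin U).$$
For $J\subseteq R$, let $V_\varepsilon(J)$ be the space of all $x\in\mathbb R^n$ such that $x^TB=0$ and
$$x^TA_\varepsilon e_v=x_v\qquad\text{for all state nodes }v\notin\{v_r:r\notin J\}. \tag{7}$$
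Counting equations gives $\dim V_\varepsilon(J)\ge|R\setminus J|-m$.

By compactness of the Grassmannians, there is a sequence $\varepsilon\to0$ along which each $V_\varepsilon(J)$ has constant dimension and converges to a subspace $V(J)$. The dimension bound persists, and $V(J')\subseteq V(J)$ when $J\subseteq J'$.

Taking limits in (7) shows that each $x\in V(J)$ is constant on every cycle and equals $x(\xi)$ for some $\xi$. For $r\in J$, summing (7) over $C_r$ gives $\varepsilon\sum_{v\in C_r}x^TEe_v=0$ on $V_\varepsilon(J)$. Dividing by $\varepsilon$ and taking limits, we obtain
$$(\xi^TH)_r=0\qquad\text{for }r\in J\text{ and }x(\xi)\in V(J). \tag{8}$$

*Step 4: if $J\ne R$, then for some $r\notin J$ the coordinate $\xi_r$ vanishes on all of $V(J)$.* Otherwise some element of $V(J)$ has $\xi_r\ne0$ for all $r\notin J$. For small $\varepsilon$ in our sequence, a nearby $x\in V_\varepsilon(J)$ then satisfies $x_vx_{v^+}>0$ for each $v=v_r$ with $r\notin J$. Replace each such column $v$ of $A_\varepsilon$ by
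$$\eta Ee_v+\frac{x_v-\eta\,x^TEe_v}{x_{v^+}}\,e_{v^+}.$$
For small $\eta>0$ the fraction is positive, so the new matrix lies in $\mathcal P(\mathcal A)$. It makes $x$ a witness for $1$, a contradiction.

To finish, start from $J=\emptyset$ and repeatedly add an index supplied by Step 4, until $|J|=\ell^2/2$. Since the spaces decrease, $\xi_r$ vanishes on $V(J)$ for every $r\in J$. By (8), the map $x(\xi)\mapsto\xi|_{R\setminus J}$ embeds $V(J)$ in the left kernel of $H[R\setminus J,J]$. By the dimension bound, this matrix has rank at most $m$, contrary to Step 2.

*Part 3.* Test whether the graph on the state nodes has treewidth at most $w(6m+6)$. If it does not, the system is not controllable by Part 2. If it does, $G(\mathcal M)$ has treewidth at most $w(6m+6)+m$, and Part 1 applies. ∎

### F. Proof of Theorem 11

Suppose that a witness $z$ vanishes on all black nodes and that the rule applies to $(S,T)$. The columns in $T$ give $z_S^TM[S,T]=0$, so $z_S=0$. Hence no witness exists if all nodes become black.

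Conversely, suppose that the process stops with a nonempty white set $W$. Consider the real vectors $x$ supported in $W$ for which some $M\in\mathcal P(\mathcal M)$ satisfies $x^TMe_j=0$ for all black $j$. The zero vector is one of them. Choose one with maximal support $F$, together with a corresponding $M$.

We claim that $F=W$. Otherwise let $S=W\setminus F$, and let $T$ consist of the black nodes with no edge into $F$. If $\mathcal M[S,T]$ had full row rank, then $S$ would be the set of white out-neighbors of $T$, and the rule would apply. So we can choose the columns of $M$ in $T$, and a nonzero real $y$ supported in $S$, such that $y^TMe_j=0$ for $j\in T$. These columns are also annihilated by $x+y$.

Now take a black node $j\notin T$. If column $j$ has a symbol $?$ in a row of $F$, adjusting that entry gives $(x+y)^TMe_j=0$. If not, the vanishing sum $\sum_{i\in F}x_iM_{ij}$ has a nonzero term, because $\oplus$ and $\ominus$ are excluded. It therefore has terms of both signs, and enlarging a suitable one cancels $y^TMe_j$. Thus $x+y$ contradicts the maximality of $F$, which proves the claim.

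Replacing $\mathcal A$ by $-\mathcal A$ if necessary, assume that every diagonal symbol contains the negative numbers. Write $M=[A\ \ B]$, and for $j\in W$ reset
$$A_{jj}=\lambda-\frac1{x_j}\sum_{i\ne j}x_iA_{ij}.$$
These entries are negative when $\lambda$ is sufficiently negative. Then $x$ is a witness for $\lambda$.

For the running time, call a black node *active* if it has a white out-neighbor. Initially at most $m$ nodes are active. In each step, $\mathcal M[S,T]$ has at least $|S|$ nonzero columns. The corresponding nodes cease to be active, while at most $|S|$ nodes become active. So there are never more than $m$ active nodes.

It suffices to try the at most $2^m$ sets $T$ of active nodes, discarding those with $|S|>|T|$. As in the proof of Theorem 8, each rank test requires checking at most $3^m$ sign vectors. There are at most $n$ steps. ∎

### G. Proof of Lemma 15

Let $F$ be the support of a witness $z$ for $\lambda$. A node $j$ with $\lambda z_j=0$ cannot pin $F$, and a node with $\lambda z_j\neq0$ must have an edge into $F$. This gives (i) if $\lambda=0$ and (ii) otherwise.

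Conversely, give every node of $F$ the color $0\in\mathbb Z_2$. The edges leaving a node that does not pin $F$ can show a balanced set. Indeed, if none of its edges into $F$ has label $*$, let them all show nothing. Otherwise let one $*$-edge show $1$, and let the remaining edges into $F$ show $0$.

Thus (i) yields a balanced static coloring. Under (ii), treat the nodes outside $F$ in this way, and let all edges within $F$ show $0$. With the extra color $1$, this is a balanced $(1,0)$-coloring. In either case $\Lambda\ne\emptyset$ by Section VI-C. ∎

### H. Proof of Theorem 12

Lemma 15 does not distinguish $\oplus$ from $?$. Hence systems over $\{0,*,?,\oplus\}$ can be tested by Theorem 14. Negating both matrices handles $\{0,*,?,\ominus\}$. Systems over $\{0,?,\oplus,\ominus\}$ allow $B=0$ and are never controllable.

By Theorem 9, a balanced coloring is a certificate of polynomial size for failure of controllability. So the problem is always in coNP. Each remaining $\Sigma$ contains $+$, or $-$, or all of $*,\oplus,\ominus$.

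Suppose that $+\in\Sigma$; the case of $-$ follows by negation. Given a pattern $\mathcal N$ over $\{0,+,-\}$, let $\mathcal N^+$ and $\mathcal N^-$ be the patterns over $\{0,+\}$ that mark its positive and negative entries. Let $\mathcal I$ be diagonal with entries $+$, and put
$$\mathcal A=0,\qquad\mathcal B=\begin{bmatrix}\mathcal N^+&\mathcal I\\\mathcal N^-&\mathcal I\end{bmatrix}.$$
The last columns force the two halves of a real witness to have opposite signs. The system is therefore controllable exactly when $\mathcal N$ has full row rank, which is coNP-hard to decide [14].

For $\{0,*,\oplus,\ominus\}$, take a formula in conjunctive normal form with variables $1,\dots,r$, where $r\geq1$. We may assume that it has at least one clause and that no clause contains a variable twice. Use states $u,v,w,1,\dots,r$, and choose $\mathcal A$ so that its columns give the equations
$$\lambda z_u=az_v,\qquad\lambda z_v=bz_u,\qquad\lambda z_w=*z_u+*z_v,\qquad\lambda z_k=*z_u\quad(1\le k\le r).$$
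Here $a\ge0$, $b\le0$, and each $*$ is an independent nonzero coefficient. For each variable $k$, add an input giving $*z_k+*z_v=0$. For each clause, add an input giving
$$cz_w+hz_u+\sum_kf_kz_k=0,\qquad c\neq0,\quad h\ge0. \tag{9}$$
In (9), $f_k\ge0$ if variable $k$ occurs positively in the clause, $f_k\le0$ if it occurs negatively, and $f_k=0$ otherwise.

Given a satisfying assignment, take $\lambda=\mathrm i$, $z_u=1$, $z_v=\mathrm i$ and $z_w=1+\mathrm i$. Put $z_k=\mathrm i$ for true variables and $z_k=-\mathrm i$ for false ones. In (9), use $c=-1$, $h=1$, and $f_k=\pm1$ for one true literal, with the other $f_k$ equal to zero. The remaining equations hold with coefficients $\pm1$. So $z$ is a witness.

Conversely, let $z$ be a witness for $\lambda$. If $\lambda=0$, the equations successively give $z_u=0$, $z_v=0$, $z_k=0$ and $z_w=0$. Hence $\lambda\ne0$. Then $z_u=0$ would again give $z=0$, so we may normalize $z_u=1$.

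Now $\lambda^2=ab<0$. Consequently $z_v$ and all $z_k$ are nonzero and purely imaginary, and $z_w=\alpha+\mathrm i\beta$ with real $\alpha,\beta\neq0$. The real part of (9) gives $c\alpha<0$. Its imaginary part then gives
$$\sum_kf_k\,\alpha\beta\operatorname{Im}z_k=-c\alpha\beta^2>0 .$$
Declaring variable $k$ true when $\alpha\beta\operatorname{Im}z_k>0$ therefore satisfies every clause. So the system is controllable exactly when the formula is unsatisfiable. ∎

## VII. Conclusions

We have extended the criterion of [1] from three symbols to all seven sign constraints. Its two rank tests become $2|\mathcal F_n|-2$ tests for $n\ge2$. Each is a finite coloring problem, and none can be omitted.

The general problem is coNP-complete. For a fixed number of inputs it is polynomial for bidirectional networks and for the patterns of Theorem 11. We have not determined the complexity for arbitrary directed graphs with a fixed number of inputs, even when there is only one input.
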